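# The Sample Complexity of Bayes-Optimal Fair Classification with and without the Protected Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

The form of fair Bayes-optimal classifiers is known, but the number of observations needed to learn them has been found only for particular models. We determine this number, up to constants, for general convex classes of regression functions and arbitrary feature distributions. The learner must meet a disparity level $\delta$ and come within $\varepsilon$ of the optimal error.

The answer depends on one parameter, the *window dimension* $D(\gamma,\rho)$. This is the fat-shattering dimension at scale $\gamma$, with thresholds confined to an interval of length $\rho$. There are three regimes.

- If the protected attribute is available at prediction time, the complexity is $D(\varepsilon,0)/\varepsilon^2+1/\delta^2$ for demographic parity, equality of opportunity, predictive equality and equalized odds.
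- If it is unavailable and there is one constraint, learning the outcome costs $D(\varepsilon,1)/\varepsilon^2$ and learning the attribute costs $D(\varepsilon\delta,\delta)/(\varepsilon\delta)^2$.
- If it is unavailable under equalized odds, the complexity is $D(\varepsilon\delta,1)/(\varepsilon\delta)^2$, the cost of estimating the entire regression function to accuracy $\varepsilon\delta$.

Post-processing attains all three bounds, by means of a new score estimator that loses no logarithmic factor. Pre-processing with the Bayes-optimal weights can lose a factor of order $\delta^{-2}$.

## 1 Introduction

Classifiers used in lending, hiring and medicine are often required to treat protected groups similarly. The best accuracy compatible with such a requirement is that of the *fair Bayes-optimal classifier*. A practitioner has only a sample, and needs to know how large it must be to reach this benchmark.

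At the population level, the problem was studied by Hardt et al. (2016), Corbett-Davies et al. (2017), and Menon and Williamson (2018), among others. Zeng et al. (2024a) unified this theory through the Neyman–Pearson lemma. For their *bilinear* disparity measures, the optimal rule compares each group's regression function with a constant. For measures that are only *linear*, as happens when the attribute is unavailable at prediction time, the threshold varies with the features. They recover the optimal rule by pre-, in-, and post-processing, and leave its finite-sample theory open.

Later work treats specific models. Zeng et al. (2024b) found minimax rates for demographic parity with Hölder regression functions, and Hu et al. (2025) studied functional data. The closest work is that of Hou and Zhang (2024). For Hölder classes, they found minimax rates up to logarithms for equality of opportunity, with and without the attribute. They also observed that the Lagrange multiplier can be of order $1/\delta$ in the latter case. Xian and Zhao (2024) bounded the error of post-processing, for many criteria, by the $L_1$ error of the underlying scores. Table 1 gives a comparison.

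**Table 1.** [1]: Zeng et al. (2024a); [2]: Zeng et al. (2024b); [3]: Hou and Zhang (2024); [4]: Xian and Zhao (2024).

| | [1] | [2] | [3] | [4] | This work |
|---|:-:|:-:|:-:|:-:|:-:|
| Finite-sample risk bound | | ✓ | ✓ | ✓ | ✓ |
| Minimax lower bound | | ✓ | ✓ | | ✓ |
| Attribute unavailable at test time | ✓ | | ✓ | ✓ | ✓ |
| Matching bounds for equalized odds | | | | | ✓ |
| Matching bounds for general convex classes | | | | | ✓ |
| Faster rates under margin conditions | | ✓ | ✓ | | |

A related question is which stage of intervention to prefer. Woodworth et al. (2017) showed that post-processing a loss minimizer can fail under misspecification, and Globus-Harris et al. (2023) showed that multicalibration prevents this failure. Cruz and Hardt (2024) found empirically that post-processing is hard to beat.

These results do not say which property of a model makes fair learning hard, or whether some stage of intervention always uses the data optimally. We answer both questions for well-specified convex models. Our contributions are as follows.

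1. **Sharp sample complexity.** We introduce the window dimension and show that it governs all four criteria, with and without the attribute (Theorems 2–4). Bilinear measures correspond to windows of length $0$. One linear constraint leads to windows of length $\delta$, and equalized odds to windows of length $1$.
2. **An optimal score estimator.** One score, fitted on $O(D/\gamma^2)$ observations, is accurate in all windows of a given length simultaneously (Theorem 1).
3. **Post- versus pre-processing.** Post-processing attains every upper bound. Resampling with the Bayes-optimal weights does not, whatever learner is run on the resampled data (Proposition 3).

**Paper organization.** Section 2 sets up the problem. Section 3 introduces the window dimension and the score estimator. Section 4 states the sample complexities, and Section 5 discusses algorithms. Section 6 concludes. Proofs are in the appendix.

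## 2 Classification with a Protected Attribute

We observe i.i.d. copies of $(X,A,Y)$, with features $X\in\mathcal X$, a protected attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$.

**Notation and conventions.** Write $p_a=P(A=a)$ and $p_{a,y}=P(A=a,Y=y)$. Fix $\kappa\in(0,1/4]$. A *class* is a set of functions $\mathcal X\to[\kappa,1-\kappa]$. Constants $c,C>0$ depend only on $\kappa$ and may change between lines. All objects are assumed measurable, which is automatic for countable $\mathcal X$.

### 2.1 Preliminaries

A classifier $f$ gives the probability of predicting $\widehat Y=1$. It is *aware* if it is a function of $(x,a)$, and *blind* if it is a function of $x$. Its error is $R(f)=P(\widehat Y\ne Y)$. The disparity measures for demographic parity, equality of opportunity and predictive equality are

$$
\begin{aligned}
\mathrm{DD}(f)&=E[f\mid A=1]-E[f\mid A=0],\\
\mathrm{DO}(f)&=E[f\mid A=1,Y=1]-E[f\mid A=0,Y=1],\\
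\mathrm{PD}(f)&=E[f\mid A=1,Y=0]-E[f\mid A=0,Y=0].
\end{aligned}
$$

Equalized odds uses the vector $\mathrm{EO}=(\mathrm{DO},\mathrm{PD})$. We write $\mathrm{Dis}$ for any of the four, and $|\mathrm{Dis}|$ for its maximum norm. The tradeoff function is $T(\delta)=\inf\{R(f):|\mathrm{Dis}(f)|\le\delta\}$, over aware or blind classifiers according to the setting.

**Definition 1 (Models).** Let $\mathcal F,\mathcal G$ be classes.

- In the *aware model*, $p_1\in[\kappa,1-\kappa]$, and both functions $\eta_a(x)=P(Y=1\mid X=x,A=a)$ belong to $\mathcal F$.
- In the *blind model*, $\eta(x)=P(Y=1\mid X=x)$ belongs to $\mathcal F$, and the relevant attribute regressions belong to $\mathcal G$. These are $\pi(x)=P(A=1\mid X=x)$ for DD, $\pi_1$ for DO, $\pi_0$ for PD, and both $\pi_1,\pi_0$ for EO. Here $\pi_y(x)=P(A=1\mid X=x,Y=y)$.

The distribution of the features is unrestricted.

**Definition 2 (Sample Complexity).** The sample complexity is the least $n$ for which some learner, under every distribution in the model, returns with probability at least $9/10$ a classifier satisfying

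$$|\mathrm{Dis}(\widehat f)|\le\delta\qquad\text{and}\qquad R(\widehat f)\le T(\delta)+\varepsilon .$$

We denote it by $N^{\rm aw}_{\rm Dis}(\mathcal F)$ or $N^{\rm bl}_{\rm Dis}(\mathcal F,\mathcal G)$.

We write $N\lesssim\Phi(\varepsilon,\delta)$ if $N\le C\Phi(c\varepsilon,\delta)$ for all $\varepsilon,\delta\in(0,1]$. We write $N\gtrsim\Phi(\varepsilon,\delta)$ if $N\ge c\Phi(C\varepsilon,\delta)$ for all $\varepsilon,\delta\in(0,c]$. The symbol $\asymp$ means both.

Our upper bounds hold for all classes. The matching lower bounds use the following condition.

**Definition 3 (Regular Class).** Fix five points $z_1,\dots,z_5\in\mathcal X$. A class is *regular* if it is convex, contains the constants in $[\kappa,1-\kappa]$, and is closed under changing values at $z_1,\dots,z_5$ within this range.

Every convex class containing the constants becomes regular when five new points are adjoined to $\mathcal X$. This changes the dimension defined below by at most five. The condition excludes classes so flat that the fairness constraint never binds.

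## 3 Window Dimension and Estimation of Scores

### 3.1 Window Dimension

**Definition 4 (Window Dimension).** Points $x_1,\dots,x_d$ are *$\gamma$-shattered* by $\mathcal F$ with thresholds $r_1,\dots,r_d$ if, for every $\sigma\in\{\pm1\}^d$, some $g\in\mathcal F$ has $\sigma_i(g(x_i)-r_i)\ge\gamma$ for all $i$. The *window dimension* $D_{\mathcal F}(\gamma,\rho)$ is the supremum of such $d$ over thresholds with $\max_ir_i-\min_ir_i\le\rho$. By convention it is at least one.

The endpoints are classical. $D(\gamma,1)$ is the fat-shattering dimension of Kearns and Schapire (1994), and $D(\gamma,0)$ is the $V_\gamma$ dimension of Alon et al. (1997). Part (2) below extends the comparison between them in the latter paper.

**Proposition 1 (Properties of the Window Dimension).**

1. $D(\gamma,\rho+\gamma)\le D(\gamma/2,\rho)$.
2. $D(\gamma,0)\le D(\gamma,\rho)\le\lceil\rho/\gamma\rceil D(\gamma/2,0)$ for $\rho>0$.
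3. If the class is convex and *symmetric*, meaning closed under $g\mapsto1-g$, then $D(\gamma,\rho)$ does not depend on $\rho$.

### 3.2 Scores That Are Accurate in Every Window

Suppose a score $s$ replaces $\eta$ in a comparison with a threshold $r$. The comparison can fail only if $r$ lies between $\eta$ and $s$, and it then costs $|\eta-r|$. For an interval $J$, we therefore define

$$\ell_J(\eta,s)=\sup\{|\eta-r|:\ r\in J,\ \min(\eta,s)\le r\le\max(\eta,s)\},\qquad\sup\emptyset=0 .$$

For a single point $J$, this is the excess cost-sensitive loss. For $J=[0,1]$, it is $|\eta-s|$.

**Theorem 1 (Optimal Scores).** There are absolute constants $c,C$ with the following property. Let $\gamma\in(0,1]$ and $\rho\in[0,1]$, and let $d\ge D_{\mathcal F}(c\gamma,\rho)$ be an integer. From at most $Cd/\gamma^2$ observations of $(X,Y)$ with regression function $\eta\in\mathcal F$, one can construct a finitely valued score $s$ such that, with probability at least $1-e^{-d}$,

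$$\sup_{J:\ \mathrm{length}(J)\le\rho}E_X\,\ell_J(\eta(X),s(X))\le\gamma .$$

The estimator starts from $s\equiv1/2$ and moves each value up or down by geometrically decreasing steps. Each step solves one classification problem per window. Mistakes at coarse steps are expensive but can be made rare with few observations, so both the error and the sample size are dominated by the last steps.

Estimating probabilities through classifiers goes back at least to Langford and Zadrozny (2005). Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) construct scores that are good at all constant thresholds. Their results allow misspecification, use a VC dimension, and carry logarithmic factors. For $\rho=1$, the entropy bound of Mendelson and Vershynin (2003) contains a factor $\log(1/\gamma)$, which Theorem 1 avoids. Colomboni et al. (2025) removed such factors for the different problem of uniform convergence.

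## 4 Sample Complexity of Fair Bayes-Optimal Classifiers

To see where windows come from, write $\mathrm{Dis}(f)=E[fw]$ for a weighting function $w$. The optimal classifier follows the sign of

$$L_t=2\eta-1-t\cdot w$$

for a multiplier $t$ (Zeng et al., 2024a). In the aware setting, this compares each $\eta_a$ with a constant. For blind demographic parity, it compares $\pi(x)$ with $p_1+p_0p_1(2\eta(x)-1)/t$. When $t$ is of order $1/\delta$, errors in $\pi$ are magnified by $1/\delta$, but the threshold stays in a window of length $O(\delta)$. With two constraints, two large terms of $t\cdot w$ can cancel, and the threshold is no longer confined.

### 4.1 Protected Attribute Available at Prediction Time

**Theorem 2 (Aware Classification).** For every regular $\mathcal F$ and each of DD, DO, PD and EO,

$$N^{\rm aw}_{\rm Dis}(\mathcal F)\asymp\frac{D_{\mathcal F}(\varepsilon,0)}{\varepsilon^2}+\frac1{\delta^2}.$$

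The upper bound holds for every class.

The proof shows that the first term is the sample complexity with no fairness constraint. Fairness thus adds $1/\delta^2$ observations, however rich the model is. Without convexity, we still obtain a criterion for learnability.

**Proposition 2 (Learnability).** Suppose $\mathcal F$ contains the constants and $0<\delta\le1/2$. Then $N^{\rm aw}_{\rm DD}(\mathcal F)\ge D_{\mathcal F}(8\varepsilon,0)/8-2$. Hence $N^{\rm aw}_{\rm DD}(\mathcal F)$ is finite for all $\varepsilon$ if and only if the fat-shattering dimension of $\mathcal F$ is finite at all scales.

### 4.2 Protected Attribute Unavailable: One Constraint

**Theorem 3 (Blind Classification with One Constraint).** For each of DD, DO and PD, and all classes $\mathcal F,\mathcal G$,

$$N^{\rm bl}_{\rm Dis}(\mathcal F,\mathcal G)\lesssim\frac{D_{\mathcal F}(\varepsilon,1)}{\varepsilon^2}+\frac{D_{\mathcal G}(\varepsilon\delta,\delta)}{(\varepsilon\delta)^2}.$$

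For regular classes, each term is necessary even when the other regression function is known:

$$\sup_gN^{\rm bl}_{\rm Dis}(\mathcal F,\{g\})\gtrsim\frac{D_{\mathcal F}(\varepsilon,1)}{\varepsilon^2},\qquad\sup_gN^{\rm bl}_{\rm Dis}(\{g\},\mathcal G)\asymp\frac{D_{\mathcal G}(\varepsilon\delta,\delta)}{(\varepsilon\delta)^2}.$$

The suprema are over functions $g:\mathcal X\to[\kappa,1-\kappa]$.

### 4.3 Protected Attribute Unavailable: Equalized Odds

**Theorem 4 (Blind Equalized Odds).** For all classes $\mathcal F,\mathcal G$,

$$N^{\rm bl}_{\rm EO}(\mathcal F,\mathcal G)\lesssim\frac{D_{\mathcal F}(\varepsilon\delta,1)+D_{\mathcal G}(\varepsilon\delta,1)}{(\varepsilon\delta)^2}.$$

For regular $\mathcal F,\mathcal G$, we have $N^{\rm bl}_{\rm EO}(\mathcal F,\mathcal G)\gtrsim D_{\mathcal G}(\varepsilon\delta,1)/(\varepsilon\delta)^2$. In particular, for every regular $\mathcal F$,

$$N^{\rm bl}_{\rm EO}(\mathcal F,\mathcal F)\asymp\frac{D_{\mathcal F}(\varepsilon\delta,1)}{(\varepsilon\delta)^2}.$$

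The last lower bound also holds when $\eta\in\mathcal F$ and $\pi_0,\pi_1$ are suitable known functions.

Even for a small constant $\varepsilon$, blind equalized odds at level $\delta$ therefore requires enough data to estimate $\eta$ to accuracy $O(\delta)$ in $L_1$.

### 4.4 Examples

**Corollary 1 (Matching Bounds for Fixed Models).** The upper bounds of Theorems 3 and 4 are sharp for every pair of symmetric regular classes. Moreover, with $\mathcal F=\mathcal G$ and the five points of Definition 3 adjoined, the complexities are as follows. Constants in the last row also depend on the Hölder class.

| Class | $D(\gamma,\rho)$ | Aware | Blind, one constraint | Blind, EO |
|---|:-:|:-:|:-:|:-:|
| Nondecreasing on $\mathbb R$ | $1+\rho/\gamma$ | $\varepsilon^{-2}+\delta^{-2}$ | $\varepsilon^{-3}\delta^{-2}$ | $\varepsilon^{-3}\delta^{-3}$ |
| Affine on the unit ball of $\ell_2$ | $\gamma^{-2}$ | $\varepsilon^{-4}+\delta^{-2}$ | $(\varepsilon\delta)^{-4}$ | $(\varepsilon\delta)^{-4}$ |
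| $\beta$-Hölder on $[0,1]^p$ | $\gamma^{-p/\beta}$ | $\varepsilon^{-2-p/\beta}+\delta^{-2}$ | $(\varepsilon\delta)^{-2-p/\beta}$ | $(\varepsilon\delta)^{-2-p/\beta}$ |

The first row separates all three regimes. Hölder classes are symmetric, which explains why the window does not appear in earlier minimax results.

## 5 Learning via Post- and Pre-processing

### 5.1 Post-processing: A Plug-in Rule with Optimal Scores

All upper bounds come from the following procedure. Its last step is a linear program over mixtures, in the spirit of Hardt et al. (2016) and Xian and Zhao (2024). The empirical constraint is tightened as in Hou and Zhang (2024).

**Algorithm 1.**

1. On separate samples, estimate each regression function by Theorem 1, using the parameters below. Clip the scores to $[\kappa,1-\kappa]$.
2. Form a finite set $\mathcal H$ of classifiers. In the aware setting, these are the rules $I(\alpha_a\widehat\eta_a(x)+\beta_a>0)$. In the blind setting, they are the indicators of open halfspaces in $\widehat\eta$ and the relevant members of $\widehat\pi$, $\widehat\eta\widehat\pi_1$, $(1-\widehat\eta)\widehat\pi_0$.
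3. On $C/\xi^2$ fresh observations, minimize the empirical error over $\operatorname{conv}\mathcal H$, subject to empirical disparity at most $\delta-\xi$.

| Setting | $(\gamma,\rho)$ for the outcome | $(\gamma,\rho)$ for the attribute | $\xi$ |
|---|:-:|:-:|:-:|
| Aware | $(c\varepsilon,0)$ | not needed | $c\min(\varepsilon,\delta)$ |
| Blind, one constraint | $(c\varepsilon,1)$ | $(c\varepsilon\delta,\delta)$ | $c\varepsilon\delta$ |
| Blind, EO | $(c\varepsilon\delta,1)$ | $(c\varepsilon\delta,1)$ | $c\varepsilon\delta$ |

The lower bounds apply to all learners. Wherever the bounds match, no pre- or in-processing method improves on Algorithm 1 by more than constants.

### 5.2 Pre-processing: The Cost of Resampling

For blind demographic parity, Zeng et al. (2024a) resample the cell $(a,y)$ with weight $1+(2a-1)(1-2y)t/p_a$, and then train without $A$. These weights can be negative when $t$ is large. We use the standard extension (cf. Agarwal et al., 2018): keep an observation with probability proportional to the absolute weight, and flip its label if the weight is negative.

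**Proposition 3 (Resampling Loses Information).** For every regular $\mathcal F$, there is a known $\pi$ for which the following holds. Any learner that sees only the resampled features and labels needs $n\gtrsim D_{\mathcal F}(\varepsilon,1)/(\varepsilon\delta)^2$ original observations, even if the optimal multiplier is supplied.

In the same model, Algorithm 1 needs $n\lesssim D_{\mathcal F}(\varepsilon,1)/\varepsilon^2+1/(\varepsilon\delta)^2$. The two methods agree at the population level, but can differ by a factor of order $\delta^{-2}$ in sample size.

## 6 Summary and Discussion

We have characterized the sample complexity of fair Bayes-optimal classification by the window dimension. With the protected attribute, the disparity level and the complexity of the model contribute separately. Without it, the disparity level sets the scale at which the model must be learned.

Several limitations remain. The score estimator is not computationally efficient in general. Our constants depend on $\kappa$, and we do not exploit margin conditions. For one blind constraint and asymmetric classes, sharpness is proved in the worst case over the other regression function, and a particular pair $(\mathcal F,\mathcal G)$ may be easier. For nonconvex classes, the upper bounds need not be sharp.

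# Appendix

## A Proofs

### A.1 Additional Lemmas

A *partial classifier* takes values in $\{0,1,*\}$, where $*$ means undefined. A family of them shatters a set if it realizes all $\{0,1\}$-patterns there, and its VC dimension is defined accordingly. The first lemma combines the compression argument of Alon et al. (2021) with the use of unlabeled data in Hopkins et al. (2022).

**Lemma 1 (Finite Covers).** Let $\mathcal K$ be a family of partial classifiers with VC dimension at most $d$, where $d\ge1$, and let $\nu\in(0,1/2]$. From $Cd\log^2(2/\nu)/\nu$ unlabeled observations, one can build a family $\mathcal C$ of sets with $\log|\mathcal C|\le Cd\log^2(2/\nu)$ and the following property. For each $h\in\mathcal K$, with probability at least $1-\nu^2e^{-d}$, some $U\in\mathcal C$ satisfies

$$P\big(h(X)\ne*,\ I(X\in U)\ne h(X)\big)\le\nu .$$

*Proof.* We use the one-inclusion theorem of Haussler et al. (1994). For a set of binary patterns of VC dimension at most $d$ on a finite set, it gives a rule that predicts each coordinate from the others and makes at most $d$ mistakes on each pattern. Apply it to the fully defined patterns of $\mathcal K$ on the training points together with the test point. By exchangeability, for any distribution on points where $h$ is defined, $3d$ labeled draws give expected error at most $d/(3d+1)<1/3$.

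Draw $n=\lceil C'd\log^2(2/\nu)/\nu\rceil$ points, and consider those where $h$ is defined. For any weights on them, some predictor trained on at most $3d$ of them has weighted error at most $1/3$. Start with equal weights, choose such a predictor, double the weights of its mistakes, and repeat $M=\lceil18\log(4/\nu)\rceil$ times. The total weight grows by a factor of at most $(4/3)^M$. A mistake of the majority vote has its weight multiplied by at least $2^{M/2}$. The vote therefore makes at most $(8/9)^{M/2}n\le\nu n/4$ mistakes.

Let $\mathcal C$ consist of all majority votes of $M$ predictors, each trained on at most $3d$ sample points with arbitrary labels. There are at most $(2en/3d)^{3dM}$ choices. The logarithm of this number has the required order, and for large $C'$ it is at most $\nu n/32$. Also $3dM\le n/2$.

Fix the training indices, and label them by $h$. The resulting vote is independent of the remaining points, of which there are at least $n/2$. If its error exceeds $\nu$, Chernoff's bound shows that it makes at most $\nu n/4$ mistakes with probability at most $e^{-\nu n/16}$. A union bound gives failure probability $e^{-\nu n/32}\le\nu^2e^{-d}$. ∎

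The next lemma uses one-sided versions of the tests of Yatracos (1985).

**Lemma 2 (Comparison with a Known Function).** Let $B\subset\mathcal X$ and $r:B\to[0,1]$ be known. Let $u,\mu\in(0,1/2]$ and $K\ge1$, and put $\Delta=\eta-r$. Suppose that the values of $r$ lie in an interval of length $\rho'$, that $D_{\mathcal F}(u,\rho')\le d$, and that

$$E\big[|\Delta|\,I(X\in B,\ |\Delta|>Ku)\big]\le u\mu/16.\tag{1}$$

From $C_Kd\log^2(2/\mu)/(\mu u^2)$ observations, one can find $\widehat H\subset B$ such that, with probability at least $1-\mu^2e^{-d}$,

$$P(X\in B\setminus\widehat H,\ \Delta\ge6u)+P(X\in\widehat H,\ \Delta\le-6u)\le\mu .$$

*Proof.* For $j\in\{-5,0,5\}$ and $g\in\mathcal F$, define a partial classifier on $B$. It equals $1$ where $g\ge r+(j+1)u$ and $0$ where $g\le r+(j-1)u$, and is undefined elsewhere and outside $B$. For each $j$, this family has VC dimension at most $d$.

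Apply Lemma 1 to the three families with $\nu=\mu/(8K+24)$. Let $\mathcal C$ contain the resulting sets, intersected with $B$, and their complements in $B$. With probability at least $1-3\nu^2e^{-d}$, it contains sets $U_0,U_+,U_-$ for which each line below holds outside an exceptional set of mass at most $\nu$:

$$
\begin{gathered}
\{\Delta\ge u\}\subset U_0\subset\{\Delta>-u\},\\
\{\Delta\ge6u\}\subset U_+\subset\{\Delta>4u\},\\
\{\Delta\le-6u\}\subset U_-\subset\{\Delta<-4u\}.
\end{gathered}
$$

By (1), the integral of $|\Delta|$ over each exceptional set is at most $\zeta=Ku\nu+u\mu/16$.

For $H,U\in\mathcal C$, define

$$\psi^+_{H,U}=I(x\in U\setminus H)(y-r(x)-2u),\qquad\psi^-_{H,U}=I(x\in U\cap H)(r(x)-y-2u).$$

Let $P_n$ be the empirical measure of a fresh sample, and let $\widehat H\in\mathcal C$ minimize $\Psi(H)=\max_{U,\pm}P_n\psi^\pm_{H,U}$.

Each $\psi$ is bounded by $3$ and vanishes outside its set $S$, which is $U\setminus H$ or $U\cap H$. Bernstein's inequality and a union bound give, with probability at least $1-\mu^2e^{-d}/2$ and for all $\psi$,

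$$|P_n\psi-E\psi|\le uP(S)+\frac{C(\log|\mathcal C|+d+\log(2/\mu))}{nu}\le uP(S)+\frac{u\mu}{16}.$$

For $H=U_0$, it follows that $P_n\psi^\pm\le E[I_S(\pm\Delta-u)]+u\mu/16$. The integrand is negative outside the exceptional set, so $\Psi(\widehat H)\le\Psi(U_0)\le\zeta+u\mu/16$.

On the other hand, with $S=U_+\setminus\widehat H$,

$$\Psi(\widehat H)\ge E[I_S(\Delta-3u)]-\frac{u\mu}{16}\ge uP(S)-\zeta-4u\nu-\frac{u\mu}{16}.$$

Combining the two bounds gives

$$P(X\in B\setminus\widehat H,\ \Delta\ge6u)\le P(S)+\nu\le(2K+5)\nu+\mu/4\le\mu/2 .$$

The same argument with $\psi^-$ and $U_-\cap\widehat H$ bounds the other term. ∎

**Lemma 3 (Removing Disparity in the Aware Setting).** In the aware model, every classifier $f$ admits a classifier $f_0$ with $\mathrm{Dis}(f_0)=0$ and $R(f_0)\le R(f)+|\mathrm{Dis}(f)|/\kappa$. In each group, $f_0$ is a convex combination of $f$, $0$ and $1$.

*Proof.* Put $\Delta=|\mathrm{Dis}(f)|$. For one constraint, scale $f$ down in the group with the larger rate until the rates agree. The conditional law defining that rate has density at least $\kappa$ with respect to $P_{X\mid A=a}$. Hence $E|f-f_0|\le\Delta/\kappa$.

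For EO, let $F_a$ and $G_a$ be the false and true positive rates in group $a$. It suffices to equalize them while moving each by at most $\Delta$.

Suppose first that $F=\max_aF_a\le G=\min_aG_a$. A group with $F_a=G_a$ already has rates $(F,G)$. In any other group, use $\alpha+\beta f$ with $\beta=(G-F)/(G_a-F_a)\in[0,1]$ and $\alpha=F-\beta F_a\ge0$. Its rates are $(F,G)$, and $\alpha+\beta=G+\beta(1-G_a)\le1$.

If $\min_aF_a\ge\max_aG_a$, apply this argument to $1-f$ and take the complement. In the remaining case, the interval between $F_0,F_1$ meets the interval between $G_0,G_1$. Let $f_0$ be constant and equal to a common point. ∎

The last two lemmas serve the lower bounds.

**Lemma 4 (Cubes in Regular Classes).** Let $\mathcal F$ be regular, $\gamma\le1/8$ and $\rho\le1$. There are points $x_1,\dots,x_d\notin\{z_1,z_2,z_3\}$, with $d$ even and $d\ge D_{\mathcal F}(2\gamma,\rho)/3$, and numbers $r_i$ with $|r_i-1/2|\le\rho/4$, such that $\mathcal F$ realizes every vector of $r+[-\gamma,\gamma]^d$ on these points. If the dimension is infinite, $d$ can be arbitrarily large.

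*Proof.* The dimension is at least five, because of $z_1,\dots,z_5$. Take a largest $2\gamma$-shattered set, or an arbitrarily large one, with thresholds $r^\circ$. Discard $z_1,z_2,z_3$, and one more point if needed for parity. At least a third of the points remain.

By the shattering inequalities, the support function of the convex hull of the shattering vectors dominates that of $r^\circ+[-2\gamma,2\gamma]^d$. The hull therefore contains this cube. Let $b$ be the midpoint of the range of $r^\circ$. Averaging with the constant $1-b$ proves the claim. ∎

We order the cells $(a,y)$ as $(1,1),(0,1),(1,0),(0,0)$. Let $v=(1,1,-1,-1)$. Let $W$ have the row $(2,-2,2,-2)$ for DD, the row $(4,-4,0,0)$ for DO, and the rows $(4,-4,0,0)$, $(0,0,4,-4)$ for EO. In each case $\mathbf 1$, $v$ and the rows of $W$ are orthogonal.

Let $m(f)_{a,y}=E[fI(A=a,Y=y)]$. If all cells have probability $1/4$, then

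$$R(f)=\tfrac12-v\cdot m(f),\qquad\mathrm{Dis}(f)=Wm(f).$$

Call $\sigma\in\{\pm1\}^d$ *paired* if $\sigma_{2j}=-\sigma_{2j-1}$ for all $j$.

**Lemma 5 (Prescribing the Multiplier).** There are absolute constants $c_0,\theta\in(0,1/8]$ with the following property. Let $\delta\le c_0$, $\|t\|_1\le c_0/\delta$ and $\lambda=v-W^\top t$. Let $d$ be even, and let $x_1,\dots,x_d\notin\{z_1,z_2,z_3\}$ be distinct. Suppose $q_i\in[1/100,1]^4$ and $e\in[-1/200,1/200]^4$ satisfy

$$\lambda\cdot q_i=0,\qquad10\varepsilon/\theta\le|\lambda\cdot e|\le1 .$$

Then there are distributions $P_\sigma$, indexed by paired $\sigma$, such that:

1. The four cells at $x_i$ have masses $(\theta/d)(q_i+\sigma_ie)$.
2. The remaining mass lies on $z_1,z_2,z_3$ and does not depend on $\sigma$. All regression functions take values in $[1/4,3/4]$ there.
3. A blind learner meeting Definition 2 under every $P_\sigma$ needs $n\ge cd/\|e\|_2^2$ observations.

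*Proof. Construction.* The three-dimensional space $V=\lambda^\perp$ contains $p=\mathbf 1/4$. Choose $b_1,b_2,b_3$ so that the vectors $b_j-p$ have length $1/20$ and form an equilateral triangle centered at zero in the plane $V\cap\mathbf 1^\perp$. The $b_j$ have entries in $[1/5,3/10]$ and average to $p$. They form a basis of $V$ whose Gram matrix does not depend on $t$.

Write $p-(\theta/d)\sum_iq_i=\sum_j\alpha_jb_j$. Then $|\alpha_j-1/3|\le C\theta$. Give the cells at $z_j$ the masses $\alpha_jb_j$. Since $\sum_i\sigma_i=0$, each cell has total probability $1/4$. This proves (1) and (2).

*The optimal classifier.* Put $g=|\lambda\cdot e|$. Let $f_\sigma$ accept $x_i$ exactly when $\sigma_i\lambda\cdot e>0$, and let $m_0$ be the vector of masses so accepted. Then $\lambda\cdot m_0=\theta g/2$ and $\|m_0\|_2\le C\theta$.

By orthogonality, there is a vector $\omega$ with

$$W\omega=\delta\operatorname{sgn}(t),\qquad v\cdot\omega=\delta\|t\|_1+\theta g/2,\qquad\|\omega\|_2\le C(c_0+\theta).$$

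It satisfies $\lambda\cdot\omega=\theta g/2$. Hence $p/2+\omega-m_0$ lies in $V$, and equals $\sum_j\beta_jb_j$ with $|\beta_j-1/6|\le C(c_0+\theta)$. For small $c_0$ and $\theta$, we have $0<\beta_j<\alpha_j$.

Set $f_\sigma(z_j)=\beta_j/\alpha_j$. Then $m(f_\sigma)=p/2+\omega$, so $\mathrm{Dis}(f_\sigma)=\delta\operatorname{sgn}(t)$. For every $f$ with $|\mathrm{Dis}(f)|\le\delta$,

$$
\begin{aligned}
R(f)-R(f_\sigma)&=\lambda\cdot\big(m(f_\sigma)-m(f)\big)+\delta\|t\|_1-t\cdot\mathrm{Dis}(f)\\
&\ge\frac{\theta g}d\sum_i|f(x_i)-f_\sigma(x_i)|.
\end{aligned}
$$

Thus $f_\sigma$ is optimal, with multiplier $t$. A learner meeting Definition 2 must therefore satisfy

$$E_\sigma\frac1d\sum_i|\widehat f(x_i)-f_\sigma(x_i)|\le\frac1{10}+\frac1{10}\qquad\text{for every }\sigma.\tag{2}$$

*Assouad's argument.* If $\sigma,\sigma'$ differ in one pair, then $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\chi^2(P_\sigma\|P_{\sigma'})\le C\|e\|_2^2/d$. For $n\le cd/\|e\|_2^2$, Pinsker's inequality bounds the total variation distance between the samples by $1/2$. For $i$ in that pair,

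$$|\widehat f(x_i)-f_\sigma(x_i)|+|\widehat f(x_i)-f_{\sigma'}(x_i)|=1 .$$

The two terms, in expectation under $P_\sigma$ and $P_{\sigma'}$ respectively, therefore sum to at least $1/2$. Averaged over $\sigma$, the left side of (2) is at least $1/4$, a contradiction. ∎

### A.2 Proofs of Results from Section 3

#### A.2.1 Proof of Proposition 1

For (1), project the thresholds onto the central subinterval of length $\rho$. Each moves by at most $\gamma/2$. For (2), split the window into $\lceil\rho/\gamma\rceil$ pieces of length at most $\gamma$, and use the midpoint as the threshold in each. For (3), if the functions $g_\sigma$ shatter a set, then $(g_\sigma+1-g_{-\sigma})/2$ shatter it with threshold $1/2$ and the same margin. ∎

#### A.2.2 Proof of Theorem 1

*The estimator.* Let $m_k=\frac12(2/3)^k$. Let $M$ be the first index with $m_M\le c_1\gamma$, for a small absolute constant $c_1$. For $k<M$, set

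$$u_k=m_k/18,\qquad\mu_k=\tfrac12(m_M/m_k)^{3/2}.$$

Start with $s_0\equiv1/2$. At step $k$, partition the line into intervals $Q$ of length $\rho+u_k$, and draw one fresh sample. For each $Q$, run the procedure of Lemma 2 on this sample with $B=\{s_k\in Q\}$, $r=s_k$, $u=u_k$ and $\mu=\mu_k$. The absolute constant $K$ is chosen below. Set $s_{k+1}=s_k+m_k/3$ on the returned sets, and $s_{k+1}=s_k-m_k/3$ elsewhere. The output is $s=s_M$.

The dimension condition of Lemma 2 holds because $D(u_k,\rho+u_k)\le D(u_k/2,\rho)\le d$. With $i=M-k$, the total sample size is at most

$$\sum_{k<M}\frac{Cd\log^2(2/\mu_k)}{\mu_km_k^2}\le\frac{Cd}{m_M^2}\sum_{i\ge1}i^2(2/3)^{i/2}\le\frac{Cd}{\gamma^2}.$$

*Pointwise errors.* Say that $x$ is *lost at step $k$* if $k$ is the first step at which $|\eta(x)-s_k(x)|\ge m_k/3$ and the score moves away from $\eta(x)$. By induction, a point not lost before step $k$ has $|\eta-s_k|\le m_k$.

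Summing the steps gives $|s_l-s_k|\le m_k$ for all $l\ge k$. In particular, all scores lie in $[0,1]$. A point lost at step $k$ satisfies

$$\eta,\,s_l\in[s_k-m_k,\ s_k+m_k]\qquad\text{for all }l\ge k.\tag{3}$$

*The mass of lost points.* Let $\mathcal E_k$ be the event that $P(X\text{ is lost at }k,\ s_k(X)\in Q)\le\mu_k$ for every interval $Q$ of step $k$. An interval $J$ of length at most $\rho+3m_k$ meets at most $56$ of these intervals. So on $\mathcal E_k$,

$$P(X\text{ is lost at }k,\ s_k(X)\in J)\le56\mu_k.\tag{4}$$

Condition on the samples before step $k$, and suppose that $\mathcal E_0,\dots,\mathcal E_{k-1}$ hold. We verify (1) for $B=\{s_k\in Q\}$. Let $K\ge18$. A point of $B$ with $|\eta-s_k|>Ku_k$ was lost at some step $l<k$. By (3), it has $Ku_k<|\eta-s_k|\le2m_l$, and $s_l$ is within $m_l$ of $Q$. By (4), the left side of (1) is at most

$$\sum_{l:\,m_l>Km_k/36}112\,m_l\mu_l=112\,m_k\mu_k\sum_{l:\,m_l>Km_k/36}\Big(\frac{m_k}{m_l}\Big)^{1/2}\le\frac{Cm_k\mu_k}{\sqrt K}.$$

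This is at most $u_k\mu_k/16$ for a large absolute constant $K$.

Only sets $B$ of mass greater than $\mu_k$ can violate $\mathcal E_k$. The sets are disjoint, so fewer than $1/\mu_k$ of them have such mass. Since $6u_k=m_k/3$, Lemma 2 shows that $\mathcal E_k$ fails with conditional probability at most $\mu_ke^{-d}$. As $\sum_{k<M}\mu_k\le1$, all the events hold with probability at least $1-e^{-d}$.

*Conclusion.* Assume these events, and let $J$ be any interval of length at most $\rho$. A point that is never lost has $\ell_J\le m_M$. By (3), a point lost at step $k$ has $\ell_J\le2m_k$, and $\ell_J=0$ unless $s_k$ is within $m_k$ of $J$. Hence (4) gives

$$E_X\ell_J(\eta,s)\le m_M+112\sum_{k<M}m_k\mu_k=m_M+56\,m_M\sum_{k<M}(m_M/m_k)^{1/2}\le Cm_M .$$

This is at most $\gamma$ when $c_1$ is small. ∎

### A.3 Proofs of Results from Section 4

#### A.3.1 Upper bounds in Theorems 2–4

In Algorithm 1, the functions $\eta_a$ and $\pi_y$ are estimated on the observations with $A=a$ and $Y=y$, respectively. These events have probability at least $\kappa$, so this costs a constant factor in sample size. The law of $X$ given $Y=y$ has density at least $\kappa$ with respect to $P_X$. Guarantees for $\widehat\pi_y$ therefore transfer to $P_X$ with a factor $1/\kappa$. Clipping does not increase $\ell_J$.

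The set $\mathcal H$ has VC dimension at most four, and the conditioning events in $\mathrm{Dis}$ have probability at least $\kappa^2$. For a class of bounded VC dimension, $C/\xi^2$ observations estimate all probabilities to within $\xi$, with any fixed confidence (Talagrand, 1994). By linearity, the empirical error and disparity are within $\xi$ of their true values throughout $\operatorname{conv}\mathcal H$.

Taking $d\ge5$ in Theorem 1 and large constants, all these guarantees hold together with probability at least $9/10$. Let $T_{\mathcal H}$ be the tradeoff function over $\operatorname{conv}\mathcal H$. On this event,

$$|\mathrm{Dis}(\widehat f)|\le\delta,\qquad R(\widehat f)\le T_{\mathcal H}(\delta-2\xi)+2\xi .$$

The sample sizes are those claimed. It remains to show that $T_{\mathcal H}(\delta-2\xi)\le T(\delta)+\varepsilon/2$.

**The aware setting.** Let $E_a$ denote expectation given $A=a$, and let $\gamma=c\varepsilon$. For $\alpha\ne0$, apply Theorem 1 with $J=\{-\beta/\alpha\}$ to get

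$$E_a(\alpha\eta_a+\beta)_+\le E_a\big[(\alpha\eta_a+\beta)I(\alpha\widehat\eta_a+\beta>0)\big]+|\alpha|\gamma .$$

This also holds for $\alpha=0$. The left side is the support function of $\{(E_af\eta_a,E_af)\}$ over all classifiers. That set therefore lies in the corresponding set for $\operatorname{conv}\mathcal H$, enlarged by $[-\gamma,\gamma]\times\{0\}$.

So every $f$ admits $g\in\operatorname{conv}\mathcal H$ with $E_ag=E_af$ and $|E_a(g-f)\eta_a|\le\gamma$ in both groups. Taking $f$ nearly optimal gives $R(g)\le T(\delta)+C\gamma$ and $|\mathrm{Dis}(g)|\le\delta+C\gamma$.

If $|\mathrm{Dis}(g)|>\delta-2\xi$, mix $g$ with the classifier $g_0\in\operatorname{conv}\mathcal H$ from Lemma 3, giving $g_0$ the weight $1-(\delta-2\xi)/|\mathrm{Dis}(g)|$. The disparity becomes $\delta-2\xi$, and the error rises by at most $C(\gamma+\xi)$. This proves the bound.

**The blind setting: duality.** Multiplying a classifier by $1-b$ multiplies its disparity by $1-b$ and changes its error by at most $b$. Hence $T_{\mathcal H}(\delta-2\xi)\le T_{\mathcal H}(\delta)+2\xi/\delta$, and

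$$
\begin{aligned}
T_{\mathcal H}(\delta)&\le\min_{g\in\operatorname{conv}\mathcal H}\big[R(g)+(|\mathrm{Dis}(g)|-\delta)_+/\delta\big]\\
&=\max_{\|t\|_1\le1/\delta}\ \min_{h\in\mathcal H}\big[R(h)+t\cdot\mathrm{Dis}(h)-\delta\|t\|_1\big],
\end{aligned}
$$

by the minimax theorem. If $h$ ranged over all classifiers, the last expression would be at most $T(\delta)$. Since $R(h)+t\cdot\mathrm{Dis}(h)=P(Y=1)-E[hL_t]$,

$$T_{\mathcal H}(\delta)-T(\delta)\le\max_{\|t\|_1\le1/\delta}\ \min_{h\in\mathcal H}E\big[(L_t)_+-hL_t\big].\tag{5}$$

Put $k_y=1/p_{1,y}+1/p_{0,y}$ and $\bar\pi_y=P(A=1\mid Y=y)$. By Bayes' rule, the weighting functions are

$$w_{\rm DD}=\frac{\pi-p_1}{p_0p_1},\qquad w_{\rm DO}=k_1\eta(\pi_1-\bar\pi_1),\qquad w_{\rm PD}=k_0(1-\eta)(\pi_0-\bar\pi_0).$$

Let $\widehat L_t$ be $L_t$ with the scores in place of the regression functions. We bound (5) using $h=I(\widehat L_t>0)\in\mathcal H$.

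**Equalized odds.** The integrand in (5) is at most

$$|L_t-\widehat L_t|\le\frac C\delta\big(|\eta-\widehat\eta|+|\pi_1-\widehat\pi_1|+|\pi_0-\widehat\pi_0|\big).$$

Its expectation is at most $\varepsilon/4$ when the scores have accuracy $c\varepsilon\delta$.

**One constraint.** Write $\pi$ for the relevant attribute regression and $\bar\pi$ for its centering constant. Then

$$L_t=\omega(\eta)\big[\varphi(\eta)-\tau(\pi-\bar\pi)\big],\qquad\varphi(\eta)=\frac{2\eta-1}{\omega(\eta)},\qquad|\tau|\le C/\delta .$$

Here $\omega(\eta)$ is $1$, $\eta$ or $1-\eta$ for DD, DO or PD. The function $\varphi$ is Lipschitz on $[\kappa,1-\kappa]$ and bounded there by $1/\kappa$.

The map $z\mapsto z_+-hz$ is nonnegative, positively homogeneous and 1-Lipschitz. So we may drop the factor $\omega\le1$, and then replace $\varphi(\eta)$ by $\varphi(\widehat\eta)$ at a cost of $C|\eta-\widehat\eta|$. If $\tau=0$, nothing remains. Otherwise, $h$ compares $\widehat\pi$ with $\bar\pi+\varphi(\widehat\eta)/\tau$. This threshold lies in a fixed interval $J$ of length $2/(\kappa|\tau|)$, so

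$$(L_t)_+-hL_t\le C|\eta-\widehat\eta|+|\tau|\,\ell_J(\pi,\widehat\pi).$$

Cover $J$ by at most $1+2/(\kappa|\tau|\delta)$ intervals of length $\delta$. Since $\ell_J$ is subadditive in $J$, the last term has expectation at most $C(|\tau|+1/\delta)\,c\varepsilon\delta$. For small $c$, the right side of (5) is at most $\varepsilon/4$. ∎

#### A.3.2 Lower bound in Theorem 2

Apply Lemma 4 with $\rho=0$ and $\gamma=5\varepsilon$. Let $X$ be uniform on the $x_i$, let $\eta_0(x_i)=\eta_1(x_i)=1/2+\gamma\sigma_i$, and let $A$ be an independent fair coin. The unconstrained Bayes classifier $f_\sigma$ has zero disparity. With $\bar f=(f(\cdot,0)+f(\cdot,1))/2$,

$$R(f)-T(\delta)=\frac{2\gamma}d\sum_i|\bar f(x_i)-f_\sigma(x_i)| .$$

The last step of Lemma 5 gives $n\ge cd/\gamma^2$. This argument does not use the fairness of $\widehat f$.

For the second term, take equally likely groups, with $\eta_a(z_1)=3/4$ and $\eta_a(z_2)=1/4$. Under $P$, both groups are uniform on $\{z_1,z_2\}$. Under $P'$, group 1 puts mass $1/2+13\delta$ on $z_1$.

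If $\varepsilon\le1/16$, a classifier with excess error at most $\varepsilon$ under $P$ has $f(z_1,1)-f(z_2,1)\ge1/2$. From $P$ to $P'$, the probability of $z_1$ given $A=1$, or given $A=1$ and $Y=y$, rises by at least $13\delta/3$. Each disparity of such an $f$ therefore rises by more than $2\delta$.

No classifier is thus successful under both distributions. Since $\mathrm{KL}(P'\|P)\le C\delta^2$, Pinsker's inequality gives $n\ge c/\delta^2$. ∎

#### A.3.3 Lower bounds in Theorems 3 and 4

The case of PD follows from that of DO by replacing $Y$, $f$ and $\mathcal F$ with $1-Y$, $1-f$ and $1-\mathcal F$. In each remaining case, we take $x_i,r_i$ from Lemma 4 and specify $t,q_i,e$ for Lemma 5. The unknown regression function will equal $r_i+\sigma_i\gamma$ at $x_i$, and the other relevant ones will not depend on $\sigma$. Regularity permits the required values at $z_1,z_2,z_3$. Write

$$q(\eta,\pi)=\big(\eta\pi,\ \eta(1-\pi),\ (1-\eta)\pi,\ (1-\eta)(1-\pi)\big).$$

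**Unknown attribute regression.** Apply Lemma 4 to $\mathcal G$, with $\gamma=C_1\varepsilon\delta$.

*(a) DD, with $\rho=\delta$.* Take $t=c_0/\delta$ and

$$q_i=q\big(\tfrac12+t(2r_i-1),\ r_i\big),\qquad e=\gamma(1,-1,0,0).$$

Here $|t(2r_i-1)|\le c_0/2$ and $|\lambda\cdot e|=4t\gamma$.

*(b) DO, with $\rho=\delta$.* Take $t=c_0/\delta$, $h_i=\frac12-2t(2r_i-1)$ and

$$q_i=\tfrac12(r_i,\ 1-r_i,\ h_i,\ h_i),\qquad e=\tfrac\gamma2(1,-1,0,0).$$

Here $|h_i-1/2|\le c_0$, $\eta(x_i)=1/(1+2h_i)$ and $|\lambda\cdot e|=4t\gamma$.

*(c) EO, with $\rho=1$.* Take $t=(s,-s)$ with $s=c_0/(2\delta)$, and

$$q_i=q(\tfrac12,r_i),\qquad e=\tfrac\gamma2(1,-1,0,0).$$

Here $|\lambda\cdot e|=4s\gamma$. The values $\eta(x_i)=1/2$ and $\pi_0(x_i)=r_i$ are realized in $\mathcal F$ and $\mathcal G$.

**Unknown outcome regression.** Apply Lemma 4 to $\mathcal F$, with $\rho=1$.

*(d) DD, with $\gamma=C_1\varepsilon$.* Take $t=1/2$, $q_i=q(r_i,r_i)$ and $e=\gamma(1,0,-1,0)$. Here $\lambda\cdot e=2\gamma$.

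For the last two cases, put $a_i=r_i^2-\gamma^2$, $h_i=r_i-a_i$ and

$$q_i=\big(a_i\phi_i,\ a_i(1-\phi_i),\ h_i\phi,\ h_i(1-\phi)\big),\qquad e=-\gamma(0,0,\phi,1-\phi).$$

Then $\pi_1(x_i)=\phi_i$, $\pi_0(x_i)=\phi$, and $\eta(x_i)=a_i/(r_i-\sigma_i\gamma)=r_i+\sigma_i\gamma$. For $\gamma\le1/200$, we have $a_i\ge0.06$ and $0<h_i/a_i\le3.1$.

*(e) DO, with $\gamma=C_1\varepsilon$.* Take $t=2$, $\phi=1/2$ and $2\phi_i-1=(1-h_i/a_i)/8$. Here $\lambda\cdot e=\gamma$.

*(f) EO, with $\gamma=C_1\varepsilon\delta$.* Take $t=(-s,s)$ with $s=c_0/(2\delta)\ge5$, $\phi=9/16$ and

$$2\phi_i-1=\frac{h_i}{8a_i}+\frac{h_i/a_i-1}{4s}.$$

Here $|2\phi_i-1|\le1/2$ and $\lambda\cdot e=\gamma(1+s/2)$.

In all six cases, substitution gives $\lambda\cdot q_i=0$ and $q_i\in[1/100,1]^4$. The fixed regression functions take values in $[1/4,3/4]$, and $\|e\|_2\le2\gamma$. Moreover, $|\lambda\cdot e|$ lies between two absolute multiples of $C_1\varepsilon$. For large $C_1$, and then small $\varepsilon$ and $\delta$, Lemma 5 gives $n\ge cd/\gamma^2$. These are the stated bounds. ∎

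#### A.3.4 Proof of Proposition 2

Let $2k$ points be $8\varepsilon$-shattered with a constant threshold $b$. Take equally likely groups, both uniform on these points. Let $\eta_1$ be the shattering function for a uniformly random paired $\sigma$, and let $\eta_0\equiv1-b$.

For $t=b-1/2$, the function $L_t$ equals $2(\eta_1-b)$ in group 1 and zero in group 0. Let $f_\sigma$ accept $\{\eta_1>b\}$ in group 1, and accept with probability $1/2-\delta\operatorname{sgn}(t)$ in group 0. Its disparity is $\delta\operatorname{sgn}(t)$. As in Lemma 5, every $f$ with $|\mathrm{DD}(f)|\le\delta$ satisfies

$$R(f)-R(f_\sigma)\ge8\varepsilon\cdot\frac1{2k}\sum_i|f(x_i,1)-f_\sigma(x_i,1)| .$$

Success requires this average to be at most $1/8$. For a fixed $f$, Hoeffding's inequality bounds the probability of this event over $\sigma$ by $e^{-k/4}$.

The features, the attributes and the learner's randomness are independent of $\sigma$. Given them, there are at most $2^n$ possible outputs. Thus $9/10\le2^ne^{-k/4}$, which gives the bound. The criterion follows from Theorem 2 and Proposition 1(2). ∎

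#### A.3.5 Proof of Corollary 1

For symmetric classes, Proposition 1(3) lets us use Lemma 4 with $\rho=0$ in cases (a)–(f). The fixed regression functions are then constant on the $x_i$, so they are realized in every regular class. This proves the first claim. The last two rows of the table follow from the classical fat-shattering dimensions of these symmetric classes.

For nondecreasing functions, shattering $x_i<x_{i+1}$ requires $r_{i+1}\ge r_i+2\gamma$. This spacing is also sufficient when the thresholds lie in $[\kappa+\gamma,1-\kappa-\gamma]$. Hence $D(\gamma,\rho)$ is of order $1+\rho/\gamma$.

In cases (a) and (b), $\eta(x_i)$ increases with $r_i$, so the hard distributions lie in the model with $\mathcal F=\mathcal G$. For PD, reverse the sign of $t$ in (b) before exchanging the labels. The first row now follows from Theorems 2–4. ∎

### A.4 Proof of Proposition 3

Apply Lemma 4 to $\mathcal F$ with $\rho=1$ and $\gamma=C_1\varepsilon$. In Lemma 5, take $t=c_0/\delta\ge1$ and

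$$q_i=q\Big(r_i,\ \frac12+\frac{2r_i-1}{4t}\Big),\qquad e=\gamma(1,0,-1,0).$$

Then $\lambda\cdot q_i=0$ and $\lambda\cdot e=2\gamma$. Neither $\pi$ nor the optimal multiplier $t$ depends on $\sigma$.

The absolute resampling weights are $(2t-1,\,2t+1,\,2t+1,\,2t-1)$, and the resampled label equals $1-A$. We may normalize the weights by $2t+1$, since the learner can simulate any further thinning.

Changing one pair of signs changes the probability of releasing $(x_i,0)$, for $i$ in that pair, by $4\theta\gamma/(d(2t+1))$. Each of these two probabilities is at least $c/d$. The two changes cancel, and all other probabilities stay fixed, including that of discarding an observation.

The divergence per original observation is therefore at most $C\gamma^2\delta^2/d$. Inequality (2) and Assouad's argument give $n\ge cd/(\gamma\delta)^2$. ∎
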